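# Asymptotically Optimal Testing of Composite and Conditional Hypotheses with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when one test of a composite null hypothesis attains the optimal type-II error exponent against every alternative, with the type-I constraint imposed asymptotically at each null distribution. For i.i.d. data on a compact metric space and tests that are continuous in the data, we characterize all attainable pairs of exponent functions. Each is attained by a test built from the Maximum Mean Discrepancy (MMD). If the null is a countable union of weakly closed sets, a continuous universally optimal test exists if and only if the optimal exponent has a continuous consistent estimator.

We then turn to conditional independence of $X$ and $Y$ given $Z$, where tests with a finite-sample level can be powerless. We compute the optimal exponent at a constant asymptotic level. Any test that is consistent against all conditionally dependent distributions can be converted into one that reaches this exponent everywhere and keeps its asymptotic level. A stratified kernel test reaches it while having asymptotic level at all nulls with a Hölder conditional law of $X$.

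Finally, we drop all smoothness, require a positive type-I exponent, and let $Z$ range over an uncountable space. A universally optimal test then exists exactly when $X$ or $Y$ has a finite alphabet. Optimality can be approached when one alphabet is countable, and fails by an infinite amount when both are uncountable.

## I. Introduction

We consider the problem of deciding whether the distribution $Q$ of an i.i.d. sample belongs to a given set $H_0$. Goodness of fit to a parametric family, specification of a regression model, and conditional independence all have this form. The last is the basic step of constraint-based causal discovery. It also contains two-sample testing with covariates, as the case in which one variable is a binary label.

Hoeffding [2] showed that on a finite alphabet a test need not know the alternative in order to attain the best error exponent. Versions for continuous data were given by Tusnády [3] and by Zeitouni and Gutman [4]. Zhu, Chen, Chen and Yang [1] proved that ordinary MMD tests have this universal optimality for one- and two-sample testing on $\mathbb R^d$. For tests based on the kernel Stein discrepancy, they replaced the level constraint by an asymptotic one.

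The null hypotheses in [1] are closed under weak convergence, and the proofs depend on this. Many hypotheses of interest are far from closed. For conditional independence of variables with a joint density, Shah and Peters [5] showed that a test of finite-sample level $\alpha$ has power at most $\alpha$ against every alternative. Tests such as [6] are instead calibrated asymptotically, at each fixed null distribution.

Under this pointwise constraint, every alternative has a well-defined optimal exponent, whatever $H_0$ may be. We therefore ask: *for which null hypotheses does a single test attain this exponent against all alternatives?*

### A. Contributions

Our first results concern continuous tests on a compact metric space. Theorem 1 gives a necessary and sufficient condition for attaining any prescribed exponents, which may vary from one distribution to another. For nulls that are countable unions of closed sets, Theorem 2 reduces the condition to estimability of the optimal exponent. The condition holds for every $\sigma$-compact regression model with a finite response and probabilities bounded away from zero. It fails for the Poisson distributions with mean greater than one, although that hypothesis has a consistent test.

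The remaining results allow arbitrary measurable tests. We treat a class of hypotheses on conditional distributions that includes conditional independence and bounded additive noise models. We find their optimal exponent and show that it is reachable on every null family for which a consistent test exists (Theorems 3 and 4). For conditional independence the exponent is
$$-\log \mathbf E_{Z}\exp\Big(-\min_{\pi_1,\pi_2}D(\pi_1\otimes\pi_2\,\|\,Q_{XY|Z})\Big).$$
An explicit kernel test reaches it against every $Q$. Its asymptotic level requires only Hölder smoothness, of unknown order, under the null.

Theorem 5 treats the entire conditional independence hypothesis with a positive type-I exponent. For an uncountable conditioning space, it identifies exactly the alphabets on which Hoeffding's theorem holds.

### B. Paper Organization

Section II states the criterion and reviews earlier work. Section III proves the characterization, and Section IV gives the conversion of consistent tests. Section V treats conditional hypotheses. Section VI removes the smoothness assumption, with the proof deferred to the Appendix, and Section VII concludes.

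Logarithms are natural. We write $D$ for the Kullback–Leibler divergence (KLD), $\|\cdot\|$ for total variation distance, $h_2$ for binary entropy, and $Pf$ for $\int f\,dP$. The empirical measure is $\hat Q_n$. The *exponent* of a sequence $u_n$ is $\liminf_n -\frac1n\log u_n$.

## II. Problem Statement

### A. Optimality Criterion

Let $\mathcal S$ be a compact metric space. The set $\mathcal P$ of its Borel probability measures is compact and metrizable in the weak topology. A countable union of closed sets is called $F_\sigma$. Every standard Borel space is Borel isomorphic to a closed subset of the Cantor space [20]. Statements that do not mention the topology therefore apply to all standard Borel spaces.

A test is a sequence of measurable maps $\phi_n:\mathcal S^n\to[0,1]$ giving the probability of rejection. It is *continuous* if every $\phi_n$ is. Put
$$\alpha_n(P)=P^n\phi_n,\qquad \beta_n(Q)=1-Q^n\phi_n .$$
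The test is *consistent against* $Q$ if $\beta_n(Q)\to0$.

Fix $\alpha\in(0,1)$ and a nonempty set $H_0\subset\mathcal P$. We index the type-I constraints by $\lambda\in[0,\infty)$.

- For $\lambda=0$, we require *asymptotic level*: $\limsup_n\alpha_n(P)\le\alpha$ for each $P\in H_0$.
- For $\lambda>0$, we require $\alpha_n(P)$ to have exponent at least $\lambda$ for each $P\in H_0$.

Define
$$B(P,a)=\{P\}\cup\{R:D(R\|P)<a\},$$
$$E_\lambda(Q)=\inf\{D(R\|Q):R\in B(P,\lambda),\ P\in H_0\}.$$
In particular, $E_0(Q)=D(H_0\|Q):=\inf_{P\in H_0}D(P\|Q)$.

Lemma 2 below shows that $E_\lambda(Q)$ is the supremum of the exponents available to tests that know $Q$. We call a test **universally optimal** if it meets the constraint and $\beta_n(Q)$ has exponent $E_\lambda(Q)$ for every $Q\in\mathcal P$.

### B. Preliminary Results

Let $k$ be a continuous characteristic kernel on $\mathcal S$ with $k(s,s)\le1$, and let $d$ be its MMD [17]. Thus $d(P,Q)$ is the Hilbert space distance between the means of the feature map $s\mapsto k(s,\cdot)$ under $P$ and $Q$. Such kernels exist on every compact metric space. Since $\mathcal P$ is compact, $d$ metrizes its topology.

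For a closed set $F\subset\mathcal P$ and $0\le a<\infty$, put
$$\bar B(F,a)=\{R:D(R\|P)\le a\text{ for some }P\in F\}.$$
This set is compact, because the KLD is jointly lower semicontinuous.

We use two standard facts [16]. First, if $D(R\|Q)<a$ and $0\le f_n\le1$, the law of large numbers for $\log(dR/dQ)$ gives
$$Q^nf_n\ge e^{-na}\big(R^nf_n-o(1)\big).\tag{1}$$

Second, given a partition $\Pi$ with $N$ cells, let
$$\tilde Q_n=\sum_{A\in\Pi}\hat Q_n(A)\,Q(\cdot\mid A).$$
Then $D(\tilde Q_n\|Q)$ is the KLD between the cell frequencies and the cell probabilities. The method of types gives
$$Q^n\big(D(\tilde Q_n\|Q)>a\big)\le\binom{n+N}{N}e^{-na}.\tag{2}$$
The binomial coefficient is $e^{o(n)}$ when $N=o(n)$.

**Lemma 1.** There is a positive sequence $\gamma_n\to0$ such that, uniformly in $Q\in\mathcal P$ and $a\ge0$,
$$Q^n\big(d(\hat Q_n,\bar B(Q,a))>\gamma_n\big)\le\min\{e^{-na+o(n)},\,n^{-1/2}\}.$$

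*Proof.* By compactness, there are partitions with at most $\sqrt n$ cells on which the feature map oscillates by at most $\delta_n$, where $\delta_n\to0$. For these partitions $d(\hat Q_n,\tilde Q_n)\le\delta_n$. Take $\gamma_n=\max\{\delta_n,n^{-1/4}\}$. The first bound follows from (2). The second follows from $\mathbf E\,d^2(\hat Q_n,Q)\le1/n$ and Markov's inequality. ∎

**Lemma 2.** Every test meeting the constraint satisfies
$$\limsup_n-\tfrac1n\log\beta_n(Q)\le E_\lambda(Q)\quad\text{for all }Q.$$
For each $Q$ and $0\le a<E_\lambda(Q)$, some test meets the constraint and has type-II exponent at least $a$ at $Q$.

*Proof.* Let $R\in B(P,\lambda)$ with $P\in H_0$. Then $\limsup_n\alpha_n(R)\le\alpha$. This is the constraint when $R=P$, and otherwise follows from (1) with $f_n=\phi_n$. Applying (1) with $f_n=1-\phi_n$ proves the upper bound.

For the second claim, reject when $d(\hat Q_n,\bar B(Q,a))\le\gamma_n$. Lemma 1 gives the type-II exponent. Let $P\in H_0$, and let $b=0$ or $0<b<\lambda$. The compact sets $\bar B(P,b)$ and $\bar B(Q,a)$ are disjoint. For large $n$, rejection therefore implies $d(\hat Q_n,\bar B(P,b))>\gamma_n$. Lemma 1 now verifies the constraint. ∎

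### C. Related Work

- Dembo and Peres [7] related the existence of strongly consistent tests to separation by $F_\sigma$ sets. Boeken et al. [8] obtained topological characterizations for finite-precision tests. These works concern consistency and error control. Theorem 1 is a counterpart for exact exponents, and it borrows the idea of examining closed sets in a fixed order.
- Mosonyi, Szilágyi and Weiner [10] proved that, for countable classical families, the pointwise exponents equal the worst pairwise ones. Canay and Otsu [11] gave sufficient conditions for the optimal type-II exponent under asymptotic level in moment models.
- Ram and Ramdas [12], Ramdas [13], and Degenne and Serré [14] determine optimal betting, stopping and Bahadur rates for arbitrary nulls. In particular, [13] characterizes simultaneous attainment. These results require validity uniformly over $H_0$, so their rates vanish in the setting of [5].
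- Sutherland [9] shows that a test with asymptotic level on the whole conditional independence hypothesis cannot be consistent against all alternatives; see also [8]. One must therefore restrict the null, as in Section V, or give up nearby alternatives, as a positive $\lambda$ does in Section VI.

## III. A Necessary and Sufficient Condition for Universal Hypothesis Testing

### A. Attainable Exponents

A *specification* consists of sets $H_0,H_1\subset\mathcal P$ and functions $e_i:H_i\to[0,\infty]$. A test *meets* it if:

- at each $P\in H_0$, it has asymptotic level $\alpha$ and type-I exponent at least $e_0(P)$;
- at each $Q\in H_1$, it is consistent and has type-II exponent at least $e_1(Q)$.

An *extension* is a specification with $H_i'\supset H_i$ and $e_i'\ge e_i$ on $H_i$.

We call a specification *separated* if
$$B(P,e_0(P))\cap B(Q,e_1(Q))=\varnothing\qquad(P\in H_0,\ Q\in H_1).$$
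This is the usual condition for two simple hypotheses, imposed one pair at a time. We call it *$\sigma$-closed* if $H_i$ and $\{P\in H_i:e_i(P)>a\}$ are $F_\sigma$ for $i=0,1$ and all $a\ge0$.

**Theorem 1.** A specification on a compact metric space is met by a continuous test if and only if it has a separated $\sigma$-closed extension. In that case, the test can be chosen to depend only on the MMD from $\hat Q_n$ to fixed closed sets, and to satisfy $\alpha_n(P)\to0$ on $H_0$.

*Proof.* Suppose a continuous test meets the specification. Fix $\tau\in(\alpha,1)$ and put
$$H_0'=\{P:\limsup_n\alpha_n(P)<\tau\},\qquad H_1'=\{Q:\liminf_n\alpha_n(Q)>\tau\}.$$
Let $e_0'$ and $e_1'$ be the actual exponents of $\alpha_n$ and $\beta_n$. This defines an extension.

Each $\alpha_n$ is continuous on $\mathcal P$. Hence
$$H_0'=\bigcup_{t\in\mathbb Q,\,t<\tau}\ \bigcup_N\bigcap_{n\ge N}\{\alpha_n\le t\},\qquad
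\{e_0'>a\}=\bigcup_{b\in\mathbb Q,\,b>a}\ \bigcup_N\bigcap_{n\ge N}\{\alpha_n\le e^{-nb}\}$$
are $F_\sigma$. The same argument applies to $H_1'$ and $e_1'$.

If $D(R\|P)<e_0'(P)$, then (1) forces $\alpha_n(R)\to0$. Thus $B(P,e_0'(P))\subset H_0'$ for $P\in H_0'$. Likewise $B(Q,e_1'(Q))\subset H_1'$ for $Q\in H_1'$. Since $H_0'$ and $H_1'$ are disjoint, the extension is separated.

For the converse, we may assume that the specification itself is separated and $\sigma$-closed. Give the label $i$ to the following compact sets:

- the members of a countable family of closed sets whose union is $H_i$;
- the sets $\bar B(F,a)$, where $a>0$ is rational and $F$ runs through a countable family of closed sets whose union is $\{e_i>a\}$.

List all the nonempty sets as $K_1,K_2,\ldots$. By separation, sets with different labels are disjoint. Define
$$w_j=\min\Big\{1,\ \big(2-d(\hat Q_n,K_j)/\gamma_n\big)_+\Big\}.$$
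The test scans $j=1,\ldots,n$. On reaching $j$, it stops with probability $w_j$ and announces the label of $K_j$. If it never stops, it accepts $H_0$. Its rejection probability is continuous in the sample.

Fix $j$. For all large $n$, every earlier set with the opposite label lies at distance more than $3\gamma_n$ from $K_j$. On the event $d(\hat Q_n,K_j)\le\gamma_n$, all those sets have weight zero and $w_j=1$. The test then announces the label of $K_j$.

Now let $P\in H_i$. Some set with label $i$ contains $P$, so Lemma 1 with $a=0$ shows that the error at $P$ tends to zero. For each rational $a\in(0,e_i(P))$, some set with label $i$ contains $\bar B(P,a)$. By Lemma 1, the error at $P$ has exponent at least $a$. ∎

### B. Optimality and Estimability

The proof shows that if a continuous test has asymptotic level on $H_0$ and is consistent against its complement, then $H_0$ is $F_\sigma$. For $F_\sigma$ nulls the condition of Theorem 1 has a statistical meaning. Below, $[0,\infty]$ carries its usual compact topology.

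**Theorem 2.** Let $\mathcal S$ be compact metric, let $H_0$ be $F_\sigma$, and let $\lambda\ge0$. The following are equivalent.

a) There is a continuous universally optimal test.

b) There are continuous statistics $T_n:\mathcal S^n\to[0,\infty]$ that converge in probability to $E_\lambda(Q)$ under every $Q$.

c) $E_\lambda$ is a pointwise limit of continuous functions $\mathcal P\to[0,\infty]$.

d) $\{Q:E_\lambda(Q)>a\}$ is $F_\sigma$ for every $a\ge0$.

*Proof.* Under a), Lemma 2 gives $E_\lambda=\lim_n-\frac1n\log\beta_n$, which proves c). If $E_\lambda=\lim_m f_m$ with $f_m$ continuous, then
$$\{E_\lambda>a\}=\bigcup_{b\in\mathbb Q,\,b>a}\ \bigcup_N\bigcap_{m\ge N}\{f_m\ge b\},$$
which proves d).

Under d), take $e_0=\lambda$ on $H_0$ and $e_1=E_\lambda$ on $H_1=\{E_\lambda>0\}$. This specification is $\sigma$-closed, and it is separated by the definition of $E_\lambda$. Theorem 1 gives a).

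Under b), the continuous functions $Q\mapsto Q^ne^{-T_n}$ converge to $e^{-E_\lambda}$, so c) holds. Finally, assume c), and write $e^{-E_\lambda}=\lim_m g_m$ with $g_m:\mathcal P\to[0,1]$ continuous. By uniform continuity, we can let $m_n\to\infty$ so slowly that $g_{m_n}$ varies by at most $1/m_n$ over distances at most $\gamma_n$. By Lemma 1, $T_n=-\log g_{m_n}(\hat Q_n)$ satisfies b). ∎

**Remark 1.** If $H_0$ is closed, then $E_0$ is lower semicontinuous and d) is automatic for $\lambda=0$. This is the mechanism behind the sufficient condition in [1]. The next example shows that the condition can fail even for a one-parameter family.

**Example 1.** Let $\mathcal S=\{0,1,\ldots,\infty\}$, let $P_\mu$ be the Poisson distribution with mean $\mu$, and take $H_0=\{P_\mu:\mu>1\}$. The closure of $H_0$ adds only $P_1$ and $\delta_\infty$. Both $H_0$ and its complement are therefore $F_\sigma$, and Theorem 1 supplies a consistent test. We show that no test, continuous or not, is universally optimal for $\lambda=0$.

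For $A\subset\{1,2,\ldots\}$, multiply $P_1(i)$ by $\exp\{-1/(i^2P_1(i))\}$ at each $i\in A$. Divide by the resulting total mass $C_A\in[e^{-1},1]$ to obtain $Q_A$. Then
$$D(P_\mu\|Q_A)=D(P_\mu\|P_1)+\log C_A+e^{1-\mu}\sum_{i\in A}\frac{\mu^i}{i^2}.$$
Thus $E_0(Q_A)=\infty$ when $A$ is infinite. Letting $\mu\downarrow1$ gives $E_0(Q_A)<2$ when $A$ is finite. Both kinds of sets are dense in the Cantor space of all $A$, so $A\mapsto e^{-E_0(Q_A)}$ is nowhere continuous.

The map $A\mapsto Q_A$ is continuous in total variation. Hence $A\mapsto\beta_n(Q_A)^{1/n}$ is continuous for every test. Universal optimality would make these functions converge to $e^{-E_0(Q_A)}$. This contradicts Baire's theorem that a pointwise limit of continuous real functions on a complete metric space has a point of continuity [20].

### C. Regression Models

Let $\mathcal S=\mathcal W\times\mathcal V$, with $\mathcal W$ compact metric and $\mathcal V$ finite. A *model* is a set $\mathcal G$ of continuous maps from $\mathcal W$ to the distributions on $\mathcal V$. Its null hypothesis is
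$$H_0=\{P_W\otimes g:\ g\in\mathcal G,\ P_W\text{ arbitrary}\}.$$

**Corollary 1.** Suppose $\mathcal G$ is $\sigma$-compact in the uniform norm, and all its conditional probabilities are at least some $\delta>0$. Then a universally optimal test exists for $\lambda=0$.

*Proof.* The set $H_0$ is a continuous image of a $\sigma$-compact set, so it is $F_\sigma$. Write $Q=Q_W\otimes q$, and put $u(g,q)=e^{-D(g\|q)}=\prod_v(q_v/g_v)^{g_v}$. The chain rule, followed by minimization over $P_W$, gives
$$e^{-E_0(Q)}=\sup_{g\in\mathcal G}\int u(g(w),q(w))\,Q_W(dw).$$
On the set where $\min_vg_v\ge\delta$, the function $u$ is uniformly continuous. Let $\omega$ be a concave modulus of continuity in its second argument, valid for all such $g$.

For a continuous conditional distribution $f$, define
$$F_{f,\epsilon}=\{Q:\|Q-Q_W\otimes f\|\le\epsilon\},\qquad A_f(Q)=\sup_{g\in\mathcal G}\int u(g,f)\,dQ_W.$$
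The set $F_{f,\epsilon}$ is closed, and $A_f$ is lower semicontinuous. By Jensen's inequality, $|e^{-E_0}-A_f|\le\omega(\epsilon)$ on $F_{f,\epsilon}$.

Let $f$ range over a countable uniformly dense family. For every $\epsilon>0$, the sets $F_{f,\epsilon}$ cover $\mathcal P$, because continuous functions are dense in $L^1(Q_W)$. Consequently
$$\{e^{-E_0}<t\}=\bigcup\ F_{f,\epsilon}\cap\{A_f\le t'\},$$
where the union is over these $f$ and over rational $\epsilon>0$ and $t'$ with $t'+\omega(\epsilon)<t$. This verifies condition d) of Theorem 2. ∎

The corollary covers additive and single-index logistic models with Hölder components of unknown order, provided the log-odds obey a fixed bound. It needs no entropy estimate and no assumption on the alternative.

## IV. From Consistent Tests to Optimal Exponents

A test of a hypothesis $H$ is often known to have asymptotic level only on a regular subfamily $H_0$. The next result improves such a test without using any description of that subfamily. The original test need not be continuous.

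**Theorem 3.** Let $H_0\subset H\subset\mathcal P$, and suppose $\{Q:D(H\|Q)>a\}$ is $F_\sigma$ for all $a\ge0$. Suppose a test $(\phi_l)$ has asymptotic level $\alpha$ on $H_0$ and is consistent against every distribution outside $H$. Then there is a test with $\alpha_n(P)\to0$ on $H_0$ whose type-II exponent is at least $D(H\|Q)$ at every $Q$.

*Proof.* List the sets $\bar B(F,a)$ as $K_1,K_2,\ldots$. Here $a>0$ is rational, and $F$ runs through a countable family of closed sets whose union is $\{D(H\|\cdot)>a\}$. Each $K_j$ is compact and disjoint from $H$.

For $f:\mathcal S^l\to[0,1]$, let $U_nf$ be its average over ordered $l$-tuples of distinct sample indices. With $m=\lfloor n/l\rfloor$ and $s,t>0$, Hoeffding's inequalities for U-statistics [18] state that
$$Q^n(U_nf\ge Q^lf+t)\le e^{-2mt^2},\qquad Q^ne^{smU_nf}\le(Q^le^{sf})^m.\tag{3}$$
Fix $\alpha<\alpha'<\tau<1$. The new test rejects if, for some $l\le\sqrt n$,
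$$d(\hat Q_n,K_1\cup\dots\cup K_l)\le\gamma_n\quad\text{and}\quad U_n\phi_l>\tau.\tag{4}$$

*Type-I error.* Let $P\in H_0$, and choose $l_0$ with $P^l\phi_l\le\alpha'$ for $l\ge l_0$. The distribution $P$ is at positive distance from $K_1\cup\dots\cup K_{l_0}$. Hence the indices $l<l_0$ contribute $o(1)$ to the rejection probability. By (3), the other indices contribute at most
$$\sqrt n\exp\{-2\lfloor\sqrt n\rfloor(\tau-\alpha')^2\}=o(1).$$

*Type-II error.* Fix $Q$ and a rational $a$ with $0<a<D(H\|Q)$. The ball $\bar B=\bar B(Q,a)$ lies in some $K_j$. Put $\eta=(1-\tau)/4$ and $s_l=(la+1)/\eta$. Choose continuous functions $\tilde\phi_l:\mathcal S^l\to[0,1]$ such that $f_l=|\phi_l-\tilde\phi_l|$ satisfies $Q^lf_l\le e^{-s_l}$. Then $Q^le^{s_lf_l}\le2$.

The variational inequality for the KLD gives $s_lR^lf_l\le la+\log2$ for $R\in\bar B$. Together with (3), this yields
$$\sup_{R\in\bar B}R^lf_l\le\eta,\qquad Q^n(U_nf_l>\eta)\le e^{-la\lfloor n/l\rfloor}.\tag{5}$$

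Every $R\in\bar B$ lies outside $H$, so $R^l\phi_l\to1$. By (5), the open sets
$$O_l=\{R:R^l\tilde\phi_l>\tau+2\eta\},\qquad l\ge j,$$
cover $\bar B$. By compactness, $O_j,\ldots,O_L$ suffice for some $L$, and they also cover a neighborhood of $\bar B$.

By Lemma 1 and (5), the following hold outside an event of probability $e^{-na+o(n)}$:

- $d(\hat Q_n,\bar B)\le\gamma_n$, so that for large $n$ we have $\hat Q_n\in O_l$ for some $l\in[j,L]$;
- $U_nf_l\le\eta$ for all $l\in[j,L]$.

Sampling with and without replacement gives $|U_n\tilde\phi_l-\hat Q_n^l\tilde\phi_l|\le l^2/n$. For large $n$, the index $l$ just found therefore satisfies (4). The type-II exponent is at least $a$, and we let $a\uparrow D(H\|Q)$. ∎

The exponential approximation in (5) is a standard device in the large deviation theory of U-statistics [19].

## V. Asymptotically Optimal Tests of Conditional Hypotheses

### A. Exact Exponent and a Stratified Kernel Test

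We now observe pairs $(Z,V)$, where $Z$ lies in a standard Borel space $\mathcal Z$ and $V$ in a compact metric space $\mathcal V$. In this section $d$ is an MMD on $\mathcal P(\mathcal V)$, with a kernel as in Section II.

Let $\Theta$ be a compact metric space. Let $\mathcal C\subset\Theta\times\mathcal P(\mathcal V)$ be closed, with nonempty sections $\mathcal C_\theta$. Consider the hypothesis
$$H=\{P:\text{ for some }\theta,\ P_{V|Z}\in\mathcal C_\theta\text{ almost surely}\}.\tag{6}$$

For conditional independence, $V=(X,Y)$, $\Theta$ is a single point, and $\mathcal C_\theta$ is the set of product distributions. For the additive noise model on $\mathcal V=[0,1]$, $\theta$ is a distribution on $[0,1]$, and $\mathcal C_\theta$ consists of its translates supported in $[0,1]$.

Fix refining finite partitions of $\mathcal Z$ that generate its $\sigma$-field. Let the $r$th partition have $N_r$ cells. For a cell $c$, write $R(c)=R(Z\in c)$, and let $R_c$ be the law of $V$ given $Z\in c$. Define
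$$\Delta_r(R)=\min_\theta\sum_cR(c)\,d(R_c,\mathcal C_\theta).$$

**Theorem 4.** For the hypothesis (6), the following hold.

a) For every $Q$,
$$D(H\|Q)=-\log\max_\theta\int\exp\{-D(\mathcal C_\theta\|Q_{V|z})\}\,Q_Z(dz).\tag{7}$$
This quantity is positive exactly when $Q\notin H$.

b) Let $r_n\to\infty$, $N_{r_n}=o(n)$, and $0<t_n\to0$. The test that rejects when $\Delta_{r_n}(\hat Q_n)>t_n$ has type-II exponent at least $D(H\|Q)$ at every $Q$. For every $P$,
$$\alpha_n(P)\le\frac{\sqrt{N_{r_n}/n}+\Delta_{r_n}(P)}{t_n}.$$

c) Let $H_0\subset H$ be arbitrary. Among tests with asymptotic level on $H_0$, there is one with exponent at least $D(H\|Q)$ at every $Q$ if and only if there is one that is consistent against every $Q\notin H$.

*Proof.* For $M>0$, define
$$\psi_M(\theta,q)=\max_{\pi\in\mathcal P(\mathcal V)}\exp\{-D(\pi\|q)-M\,d(\pi,\mathcal C_\theta)\},$$
$$\Psi_M(\mu)=\max_\theta\int\psi_M(\theta,q)\,\mu(dq),$$
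where $\mu$ is a distribution on $\mathcal P(\mathcal V)$. The function $d(\pi,\mathcal C_\theta)$ is jointly lower semicontinuous, since $\mathcal C$ is compact. Thus $\psi_M$ is upper semicontinuous, and so is $\Psi_M$ by the portmanteau theorem.

On a compact space, the maxima of a decreasing sequence of upper semicontinuous functions converge to the maximum of the limit. Applying this twice shows that, as $M\to\infty$,
$$\psi_M\downarrow\psi(\theta,q):=e^{-D(\mathcal C_\theta\|q)},\qquad\Psi_M\downarrow\Psi(\mu):=\max_\theta\int\psi(\theta,q)\,\mu(dq).$$
The limit $\Psi$ is upper semicontinuous.

Let $\mu_Q$ be the law of the random measure $Q_{V|Z}$, and put $\mu_{Q,r}=\sum_cQ(c)\delta_{Q_c}$. Martingale convergence gives $\mu_{Q,r}\to\mu_Q$ weakly.

*Part a).* Let $P\in H$ have parameter $\theta$. The chain rule and the variational inequality give
$$D(P\|Q)\ge D(P_Z\|Q_Z)-\int\log\psi(\theta,Q_{V|z})\,dP_Z\ge-\log\int\psi(\theta,Q_{V|z})\,dQ_Z.\tag{8}$$
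If the last integral is positive, equality holds when $dP_Z/dQ_Z$ is proportional to $\psi(\theta,Q_{V|z})$ and $P_{V|z}$ minimizes $D(\cdot\|Q_{V|z})$ over $\mathcal C_\theta$. A Borel choice of minimizer exists, because the objective is jointly lower semicontinuous and $\mathcal C_\theta$ is compact [21, Prop. 7.33]. This proves (7).

If (7) vanishes, a maximizing $\theta$ satisfies $\psi(\theta,Q_{V|Z})=1$ almost surely, and hence $Q\in H$. The converse is immediate.

*Part b).* Let $D(R\|Q)<\infty$, and let $\theta$ attain $\Delta_r(R)$. Data processing, the chain rule and the log-sum inequality give
$$D(R\|Q)+M\Delta_r(R)\ge\sum_cR(c)\log\frac{R(c)}{Q(c)\psi_M(\theta,Q_c)}\ge-\log\Psi_M(\mu_{Q,r}).\tag{9}$$

Fix $0\le a<D(H\|Q)$. Choose $M$ and then $\epsilon>0$ such that $-\log\Psi_M(\mu_Q)>a+2M\epsilon$. By upper semicontinuity, the same inequality holds for $\mu_{Q,r_n}$ when $n$ is large. It then follows from (9) that
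$$D(R\|Q)\le a\quad\Longrightarrow\quad\Delta_{r_n}(R)>2\epsilon.$$

Partition $\mathcal V$ into finitely many cells on which the feature map oscillates by at most $\epsilon$. Apply (2) to the product of this partition with the $r_n$th partition of $\mathcal Z$. Outside an event of probability $e^{-na+o(n)}$, we have $D(\tilde Q_n\|Q)\le a$.

The measures $\tilde Q_n$ and $\hat Q_n$ give each cell $c$ the same mass, and their conditional laws on $c$ are within MMD $\epsilon$. Outside the exceptional event, therefore, $\Delta_{r_n}(\hat Q_n)>\epsilon>t_n$ for large $n$. This proves the exponent bound.

Under $P$, let $n_c$ be the number of observations in $c$. Given the counts, the empirical law of $V$ in a nonempty cell has expected MMD at most $n_c^{-1/2}$ from $P_c$. Using a parameter that attains $\Delta_r(P)$, we get
$$\mathbf E\,\Delta_r(\hat Q_n)\le\Delta_r(P)+\frac1n\mathbf E\sum_c\sqrt{n_c}\le\Delta_r(P)+\sqrt{N_r/n}.$$
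Markov's inequality gives the type-I bound.

*Part c).* The exponent bound implies consistency, by part a). For the converse, identify $\mathcal Z$ with a closed subset of the Cantor space and use the partitions into cylinders. Their cells are both open and closed, so each map $Q\mapsto\mu_{Q,r}$ is continuous.

The map $Q\mapsto\mu_Q$ is thus a pointwise limit of continuous maps into a metric space. Preimages of open sets under such a limit are $F_\sigma$ [20]. In particular,
$$\{Q:D(H\|Q)>a\}=\{Q:\Psi(\mu_Q)<e^{-a}\}$$
is $F_\sigma$, and Theorem 3 applies. ∎

### B. Conditional Independence

Let $\mathcal Z=[0,1]^p$, and let $\mathcal X,\mathcal Y$ be compact metric spaces. Euclidean variables can be mapped into cubes by increasing transformations of their coordinates. This changes neither conditional independence nor any KLD.

Use a characteristic product kernel $k_X\otimes k_Y$ with continuous factors bounded by one, such as a Gaussian kernel on a cube. Write $d_X$ for the MMD of $k_X$.

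Let $H$ be the conditional independence hypothesis. Let $H_0$ consist of those $P\in H$ for which
$$d_X(P_{X|z},P_{X|z'})\le L|z-z'|^\kappa$$
for all $z,z'$ in a set of full $P_Z$-measure. The constants $L,\kappa>0$ may depend on $P$ and are unknown.

Partition $\mathcal Z$ into dyadic cubes of side $2^{-r_n}$, where $r_n=\lfloor(\log_2n)/(2p)\rfloor$. Define
$$S_n=\sum_c\hat Q_n(c)\,d\big(\hat Q_{XY|c},\ \hat Q_{X|c}\otimes\hat Q_{Y|c}\big).$$
Each distance is the square root of the empirical Hilbert–Schmidt independence criterion [22] within a cube. Stratifying on $Z$ is a familiar construction; see [15], [23].

**Corollary 2.** The test that rejects when $S_n>1/\log n$ satisfies $\alpha_n(P)\to0$ on $H_0$. At every $Q$, its type-II exponent is at least
$$D(H\|Q)=-\log\int\exp\Big\{-\min_{\pi_1,\pi_2}D(\pi_1\otimes\pi_2\|Q_{XY|z})\Big\}\,Q_Z(dz).\tag{10}$$
No test with asymptotic level on $H$ has a larger exponent than (10). The same is true of tests with asymptotic level only on $H_0$, if either

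i) $X$ is discrete under $Q$; or

ii) for some probability measure $\nu$, almost every $Q_{XY|z}$ has a $\nu$-density with bounded logarithm, where the bound may depend on $z$.

In particular, the test is universally optimal for $H_0$ when $\mathcal X$ is countable.

*Proof.* Since $S_n\ge\Delta_{r_n}(\hat Q_n)$, Theorem 4 gives the exponent bound. For $P\in H_0$,
$$P_{XY|c}-P_{X|c}\otimes P_{Y|c}=\int(P_{X|z}-P_{X|c})\otimes P_{Y|z}\,P(dz\mid c).$$
The MMD norm of this measure is at most $L(\sqrt p\,2^{-r_n})^\kappa$. Replacing the three laws on the left by their empirical versions changes the norm by at most $3n_c^{-1/2}$ in expectation. There are at most $\sqrt n$ cubes, so
$$\mathbf E S_n\le L(\sqrt p\,2^{-r_n})^\kappa+3n^{-1/4}=o(1/\log n).$$
This proves the type-I claim. By Lemma 2, it remains to show that $D(H_0\|Q)=D(H\|Q)$ in cases i) and ii).

In both cases there is a countable family $(\sigma_m)$ such that, for almost every $z$, the inner infimum in (10) is unchanged when $\pi_1$ is restricted to that family.

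In case i), take the finitely supported laws with rational masses on the atoms of $Q_X$. For every relevant $\pi_1$ and every $t<1$, one of them satisfies $t\sigma_m\le\pi_1$. Inequality (12) in the Appendix gives the required approximation.

In case ii), write $q_z$ for the density, so that
$$D(\pi\|Q_{XY|z})=D(\pi\|\nu)-\pi(\log q_z).$$
The product laws with $D(\pi\|\nu)<\infty$ are separable in the metric $\|\pi-\pi'\|+|D(\pi\|\nu)-D(\pi'\|\nu)|$. Take the first marginals of a countable dense subset.

Now put $u_m(z)=\max_{\pi_2}\exp\{-D(\sigma_m\otimes\pi_2\|Q_{XY|z})\}$. By monotone convergence and inner regularity, we can choose finitely many disjoint compact sets $A_m$ so that
$$C=\sum_m\int_{A_m}u_m\,dQ_Z$$
is arbitrarily close to $e^{-D(H\|Q)}$. We may assume this last number is positive.

Let $dP_Z/dQ_Z=u_m/C$ on $A_m$, and zero elsewhere. On $A_m$, let $P_{XY|z}$ be a Borel choice of the product law attaining $u_m(z)$. Then $D(P\|Q)=-\log C$. Moreover, $P_{X|z}$ is constant on each $A_m$, and these sets are at positive distances from each other. Hence $P\in H_0$. ∎

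**Example 2.** Suppose that $(X,Y)$ given $Z=z$ is nondegenerate bivariate normal with correlation $\rho(z)$. Normal laws maximize entropy at a given variance, so the minimizing product law is normal. Optimizing its means and variances gives the inner minimum $-\frac12\log(1-\rho(z)^2)$. Formula (10) becomes
$$-\log\mathbf E\sqrt{1-\rho(Z)^2}.$$
The function $\rho$ need only be measurable.

**Remark 2.** For binary $X$, the inner minimum in (10) equals
$$\min_{0\le s\le1}\big\{D(\mathrm{Ber}(s)\|Q_{X|z})+D_s^*(z)\big\}.$$
Here $D_s^*(z)$ is the two-sample exponent of [1], at sampling proportion $s$, for the laws of $Y$ given $(X,Z)=(1,z)$ and $(0,z)$. Formula (10) thus extends that exponent to randomly labeled samples with covariates.

## VI. Conditional Independence Without Smoothness

Now let $\mathcal X,\mathcal Y,\mathcal Z$ be standard Borel spaces, and let $H_0$ contain *all* conditionally independent distributions. Write $I(R)$ for the conditional mutual information $I(X;Y\mid Z)$ under $R$. The chain rule gives $I(R)=\min_{P\in H_0}D(R\|P)$. Therefore, for $\lambda>0$,
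$$E_\lambda(Q)=\inf\{D(R\|Q):I(R)<\lambda\}.\tag{11}$$

Let $Y_r$ and $Z_r$ be quantizations by refining finite partitions that generate the respective $\sigma$-fields. Choose $r_n\to\infty$ so that $(Y_{r_n},Z_{r_n})$ takes $o(n)$ values. For finite $\mathcal X$, let $\hat I_n$ be the empirical value of $I(X;Y_{r_n}\mid Z_{r_n})$. This is a partition statistic of the kind studied in [3], [15].

**Theorem 5.** Let $\lambda>0$.

a) If $\mathcal X$ is finite, the test that rejects when $\hat I_n\ge\lambda$ is universally optimal.

b) If $\mathcal X$ is countable and $\epsilon>0$, some test meets the constraint $\lambda$ and has, at every $Q$, type-II exponent at least
$$\min\{E_{\lambda+\epsilon}(Q),1/\epsilon\}-\epsilon.$$

c) Suppose $\mathcal Z$ is uncountable and both $\mathcal X$ and $\mathcal Y$ are infinite. Then every test with asymptotic level $\alpha$ on $H_0$ is inconsistent against some $Q$ with $E_\lambda(Q)>0$. If both $\mathcal X$ and $\mathcal Y$ are uncountable, one can take $E_\lambda(Q)=\infty$.

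*Proof.* See the Appendix. ∎

The roles of $X$ and $Y$ can be exchanged. For uncountable $\mathcal Z$, exact universal optimality is therefore possible precisely when one of their alphabets is finite. The approximation in b) is possible for all $\epsilon$ precisely when one of them is countable.

**Remark 3.** Part a) is compatible with [5], because the sample size at which the type-I bound takes effect depends on $P$. It is compatible with [9], because $E_\lambda(Q)=0$ when $I(Q)<\lambda$. At such alternatives, even a test that knows $Q$ has exponent zero under this constraint.

## VII. Conclusion and Discussion

For continuous tests of $F_\sigma$ hypotheses on a compact space, universal optimality under a pointwise constraint is equivalent to continuous estimability of the optimal exponent. For the conditional hypotheses (6), the exponent $D(H\|Q)$ can be reached on every null family that admits a consistent test.

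The necessity statements in Theorems 1 and 2 concern continuous tests, whereas Example 1 and Theorem 5 cover all measurable tests. The constructions in Theorems 1 and 3 are not claimed to be computationally efficient. We leave open the corresponding question for general graphical models, where several conditional independence relations are imposed together and the hypothesis need not have the form (6).

## Appendix: Proof of Theorem 5

### A. Three Lemmas

**Lemma 3.** If $0<t\le1$ and $tR'\le R$, then
$$D(R'\|Q)\le\frac{D(R\|Q)+h_2(t)}{t}.\tag{12}$$
Moreover, for all $a<\infty$ and $\eta>0$ there is $\delta>0$, independent of the space, with the following property. If $\|Q-Q'\|\le\delta$ and $D(R\|Q)\le a$, then some $R'$ satisfies
$$\|R-R'\|\le\eta,\qquad D(R'\|Q')\le a+\eta.$$

*Proof.* Write $R=tR'+(1-t)R''$. Then
$$tD(R'\|Q)+(1-t)D(R''\|Q)=D(R\|Q)+tD(R'\|R)+(1-t)D(R''\|R).$$
The last two terms sum to at most $h_2(t)$, which proves (12).

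Let $q,q'$ be the densities of $Q,Q'$ with respect to $Q+Q'$, and put $G=\{q'\ge(1-\sqrt\delta)q\}$. Then $\delta\ge\sqrt\delta\,Q(G^c)$. Binary data processing gives
$$R(G^c)\le\frac{a+\log2}{\log(1/\sqrt\delta)}.$$
For $R'=R(\cdot\mid G)$, we have $\|R-R'\|=R(G^c)$ and
$$D(R'\|Q')\le D(R'\|Q)-\log(1-\sqrt\delta).$$
Apply (12) with $t=R(G)$ and take $\delta$ small. ∎

From now on, $W=(Y,Z)$, $W_r=(Y_r,Z_r)$, and $\mathsf H$ denotes entropy. For finite $\mathcal X$,
$$I(R)=\mathsf H_R(X\mid Z)-\mathsf H_R(X\mid W).$$

**Lemma 4.** For finite $\mathcal X$, the functional $I$ is uniformly continuous in total variation, with a modulus depending only on $|\mathcal X|$.

*Proof.* Put $\Phi(u)=|u|_1\mathsf H(u/|u|_1)$ on $\mathbb R_+^{\mathcal X}$, with $\Phi(0)=0$. Homogeneity and uniform continuity on bounded sets give, for every $\eta>0$, a constant $C_\eta$ such that
$$|\Phi(u)-\Phi(v)|\le\eta(|u|_1+|v|_1)+C_\eta|u-v|_1.$$
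The conditional entropy $\mathsf H_R(X\mid W)$ is the integral of $\Phi$ applied to the density vector of $(R(x,dw))_x$. Integrating the inequality bounds its change by $2\eta+2C_\eta\|R-R'\|$. The same argument applies with $Z$ in place of $W$. ∎

**Lemma 5.** For finite $\mathcal X$ and every $Q$, the map $\lambda\mapsto E_\lambda(Q)$ is right continuous on $(0,\infty)$.

*Proof.* Fix $\lambda>0$ and $\eta\in(0,1)$, and suppose $I(R)\ge\lambda$. The law $R_W\otimes R_{X|Z}$ has $I=0$. By Lemma 4, its distance from $R$ is bounded below. Hence, for some $x$, the function
$$f(W)=R(x\mid W)-R(x\mid Z)$$
satisfies $Rf^2\ge v$, where $v>0$ depends only on $\lambda$ and $|\mathcal X|$.

Put $R^\pm=(1\pm\eta f)R$. Since $\mathbf E_R[f\mid Z]=0$, these are probability measures with the same $Z$-marginal as $R$. They also have the same conditional law of $X$ given $W$. The average of their entropies $\mathsf H(X\mid W)$ is thus $\mathsf H_R(X\mid W)$.

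On the other hand,
$$R^\pm(x\mid Z)=R(x\mid Z)\pm\eta\,\mathbf E_R[f^2\mid Z].$$
Pinsker's and Jensen's inequalities give
$$I(R)-\frac{I(R^+)+I(R^-)}2=\frac12\sum_\pm\mathbf E_R\,D(R^\pm_{X|Z}\|R_{X|Z})\ge2\eta^2v^2=:\zeta.$$

It follows that every $R$ with $I(R)<\lambda+\zeta$ admits $R'\le(1+\eta)R$ with $I(R')<\lambda$. By (11) and (12),
$$E_\lambda(Q)\le(1+\eta)\Big(E_{\lambda+\zeta}(Q)+h_2\big(1/(1+\eta)\big)\Big).$$
Let $\eta\downarrow0$ and use monotonicity in $\lambda$. ∎

### B. Finite Alphabet

Write $Q^{(r)}$ for the law of $(X,Y_r,Z_r)$ under $Q$. For laws on this finite space, $I$ means $I(X;Y_r\mid Z_r)$.

*Type-I error.* Let $P\in H_0$ and $0\le a<\lambda$. By martingale convergence, $P'=P_W\otimes P_{X|Z_r}$ tends to $P$ in total variation as $r\to\infty$. Its quantization $P'^{(r)}$ is conditionally independent.

Suppose $D(R\|P^{(r)})\le a$. Lemma 3 gives $R'$ with
$$\|R-R'\|=o(1),\qquad I(R')\le D(R'\|P'^{(r)})\le a+o(1),$$
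uniformly in $R$. By Lemma 4, $I(R)<\lambda$ for all large $r$. Inequality (2) now gives $P^n(\hat I_n\ge\lambda)\le e^{-na+o(n)}$.

*Type-II error.* Fix $Q$, $a<\infty$ and $\eta>0$. We claim that, for all large $r$, every $R$ with $D(R\|Q^{(r)})\le a$ admits a law $R'$ on the original space satisfying
$$D(R'\|Q)\le a+\eta,\qquad I(R')\le I(R)+\eta,\qquad\|R'_X-R_X\|\le\eta.\tag{13}$$

Indeed, $Q'=Q_W\otimes Q_{X|W_r}$ tends to $Q$ in total variation. Define $\tilde R$ by first drawing $(X,W_r)$ from $R$ and then drawing $W$ from $Q_{W|W_r}$. Then $D(\tilde R\|Q')=D(R\|Q^{(r)})$.

Under $\tilde R$, we have $\mathsf H(X\mid W)=\mathsf H(X\mid W_r)$ and $\mathsf H(X\mid Z)\le\mathsf H(X\mid Z_r)$. Thus $I(\tilde R)\le I(R)$. Lemma 3, applied to pass from $Q'$ to $Q$, and Lemma 4 prove (13).

Now let $0\le a<E_\lambda(Q)$. By Lemma 5, choose $\eta$ with $a+\eta<E_{\lambda+\eta}(Q)$. If $D(R\|Q^{(r)})\le a$ and $I(R)<\lambda$ for large $r$, then (13) contradicts (11). Inequality (2) therefore gives $Q^n(\hat I_n<\lambda)\le e^{-na+o(n)}$. With Lemma 2, this proves part a).

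### C. Countable Alphabet

Take $\mathcal X\subset\{1,2,\ldots\}$. Choose $\eta\in(0,1/4)$ so small that
$$\frac{\lambda+\eta}{1-2\eta}<\lambda+\epsilon,\qquad\frac{a+\eta+h_2(2\eta)}{1-2\eta}\le a+\epsilon\quad(0\le a\le1/\epsilon).\tag{14}$$
Let $\hat m$ be the least $m\ge1$ with $\hat Q_n(X>m)\le\eta$. Apply the test of part a) with $X$ replaced by $\min\{X,\hat m+1\}$.

For any $Q$,
$$Q^n(\hat m>m_0)\le2^nQ(X>m_0)^{\eta n}.$$
The exponent of this bound tends to infinity with $m_0$. It thus suffices to bound the error on each event $\{\hat m=m\}$ with $m$ fixed. Truncation preserves conditional independence, so part a) gives the type-I constraint.

For the type-II error, let $0\le a<\min\{E_{\lambda+\epsilon}(Q),1/\epsilon\}-\epsilon$. Let $Q_m$ be the law of the truncated observation. Suppose that $\hat m=m$, that the test accepts, and that the quantized empirical law $R$ satisfies $D(R\|Q_m^{(r_n)})\le a$. For large $n$, (13) gives $R'$ with
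$$D(R'\|Q_m)\le a+\eta,\qquad I(R')<\lambda+\eta,\qquad R'(X=m+1)\le2\eta.$$

Put $R''=R'(\cdot\mid X\le m)$, regarded as a law on the original space. The chain rule applied to the indicator of $\{X\le m\}$ gives $I(R')\ge(1-2\eta)I(R'')$. Also, $Q_m$ and $Q$ agree on $\{X\le m\}$. By (12) and (14),
$$I(R'')<\lambda+\epsilon,\qquad D(R''\|Q)\le a+\epsilon<E_{\lambda+\epsilon}(Q).$$
This contradicts (11). By (2), the error on $\{\hat m=m\}$ has exponent at least $a$, which proves part b).

### D. Converse

We hide randomness in the fine structure of $Z$, following [5]. As in [9], this is done at infinitely many scales.

Let $Z$ be uniform on a Borel copy of $(0,1]$, and let $b=(b_1,b_2,\ldots)$ be a binary sequence. We consider two constructions:

1. $X=Y=(b_1,\ldots,b_{\lceil1/Z\rceil})$. This can be embedded in any two infinite alphabets.
2. $X=Y=b$. This can be embedded in any two uncountable alphabets.

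Call a law a *$j$th alternative* if $b_1,\ldots,b_{j-1}$ are functions of $Z$, while the remaining bits are independent, fair, and independent of $Z$.

In the first construction, such a law has
$$\mathsf H(X\mid Z)=(\log2)\,\mathbf E(\lceil1/Z\rceil-j+1)_+=\infty.$$
A sufficiently long truncation $X'$ of the word $X$ is then finite-valued and satisfies $I(X';Y\mid Z)>\lambda$. By Lemma 4 and data processing, $I(R)>\lambda$ throughout a total variation neighborhood of this law. Pinsker's inequality gives $E_\lambda>0$.

In the second construction, let $R$ be absolutely continuous with respect to a $j$th alternative. Under $R$ we have $X=Y$, and their common conditional law given $Z$ is nonatomic. The product of the conditional marginals gives the diagonal probability zero, so $I(R)=\infty$. Hence $E_\lambda=\infty$.

Fix either construction, and suppose a test is consistent against every $j$th alternative, for every $j$. We show that it cannot have asymptotic level $\alpha$.

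We choose integers $n_j$ and $L_j$ recursively, starting from $n_0=0$ and $L_0=1$. Given tables $\xi^{(i)}\in\{0,1\}^{L_i}$, consider the rule
$$b_i=\xi^{(i)}_{\lceil L_iZ\rceil}.\tag{15}$$
Let $Q_{j,\xi}$ be the $j$th alternative that uses (15) for $i<j$.

Once $L_1,\ldots,L_{j-1}$ are fixed, there are only finitely many laws $Q_{j,\xi}$. Choose $n_j>n_{j-1}$ so that $\beta_{n_j}(Q_{j,\xi})\le2^{-j}$ for all of them. Then choose a multiple $L_j$ of $L_{j-1}$ with $n_j^2/L_j\le2^{-j}$.

Let $P_\xi$ use (15) for every $i$. Under $P_\xi$, both $X$ and $Y$ are functions of $Z$, so $P_\xi\in H_0$.

Now draw all table entries as independent fair bits. With probability at least $1-2^{-j}$, the $n_j$ observed values of $Z$ lie in distinct cells of length $1/L_j$. They then lie in distinct cells at every later scale. Conditionally on such values and on the first $j-1$ tables, all bits read from the other tables are independent and fair, exactly as under $Q_{j,\xi}$. Therefore
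$$\mathbf E_\xi\,\beta_{n_j}(P_\xi)\le2^{1-j}.$$

These bounds are summable. Some choice of $\xi$ thus satisfies $\beta_{n_j}(P_\xi)\to0$, that is, $\limsup_n\alpha_n(P_\xi)=1$. This contradicts the level constraint and proves part c). ∎
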